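# Infinite-Depth Gaussian Process Limit of Graph Attention Recovers Communities at the Optimal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention networks (GATs) of fixed depth become Gaussian processes as their width and number of heads grow. Ayday, Yang and Ghoshdastidar derived the limiting kernel. They showed that, under linear attention, it retains a community signal already present in noiseless features on the expected graph of a block model. We prove that the kernel finds the communities by itself on a sampled graph of logarithmic degree. With ReLU activations and above a sharp threshold, all non-degenerate features, including pure noise, lead to the same infinite-depth kernel. Given one labelled node per community, this kernel achieves exact recovery down to the information-theoretic limit. The separation condition of the earlier result disappears after reweighting the prior on the attention vector. We also give a sharp spectral criterion for avoiding oversmoothing on every connected graph, and extend the Gaussian process limit to growing depth.

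## 1 Introduction

Graph neural networks build node representations by aggregating over neighbourhoods. After many layers these representations often become identical, which is called *oversmoothing*. Attention [14] was expected to help, but Wu et al. [17] proved that softmax attention also oversmooths under boundedness assumptions.

Ayday, Yang and Ghoshdastidar [3] study this issue through Gaussian process (GP) limits, building on [7, 12]. They derive the kernel recursion of GAT at fixed depth and analyse its linear-attention form on a two-community model with edge probabilities $p,q$. They find that it avoids oversmoothing when $p/q$ or $q/p$ exceeds $2+\sqrt3$. Their analysis replaces the graph by its expectation and assumes that the input kernel is constant on blocks. The recursion then has two scalar variables, and the communities can already be read off the input. This leaves a question open: *on an actual graph with arbitrary features, what does a deep GAT-GP converge to, and how well does it classify?*

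The closest other work is by Epping et al. [5]. They locate a non-oversmoothing phase of the graph convolutional (GCN) GP by linearising at the collapsed kernel, and observe numerically that its equilibrium reflects communities. Kawamoto et al. [9] give a mean-field analysis of untrained networks.

Rigorous classification results use informative features. They cover one attention layer [6], hand-designed multi-layer attention at degree $\log^2n$ [11], and $O(\log n)$ corrected convolutions at degree $\log^3n$ [16]. The exact recovery threshold [1] is attained by spectral methods [2], and its semi-supervised version by shallow convolutional models [15]. We know of no such guarantee for an attention kernel at infinite depth.

**Contributions and significance.** Our main result is Theorem 3.

*GP limit at growing depth.* The GP limit holds uniformly over a number of layers that grows with the network, provided the kernel approaches a stable fixed point (Theorem 1). Theorem 3 verifies this hypothesis on sampled graphs.

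*Oversmoothing on every graph.* Under the prior of [3], no non-degenerate input collapses if the random walk has a nontrivial eigenvalue of modulus above $1/\sqrt3$. The constant is sharp (Theorem 2).

*Optimal recovery at infinite depth.* On sampled block models we determine the global behaviour of the full $n\times n$ recursion. Its limit does not depend on the features and attains the optimal error exponent (Theorem 3 and Corollary 4).

## 2 Preliminaries

**Notation.** $J$ is the all-ones matrix and $\odot$ is the entrywise product. A *kernel* is an $n\times n$ positive semidefinite (PSD) matrix with unit diagonal. For a family $u=(u_a)_{a\le n}$ of scalars or vectors, $\|u\|^2=\frac1n\sum_a|u_a|^2$ and $\|u\|_\infty=\max_a|u_a|$. For matrices we use the Frobenius norm $|B|_F$, the operator norm $\|B\|_{\rm op}$, the largest absolute entry $\|B\|_{\max}$, and $\|B\|_{\rm rms}=|B|_F/n$.

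**Graph Data.** The graph is connected, with symmetric nonnegative adjacency matrix $A$ and degree matrix $D$. The random walk $P=D^{-1}A$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and $\lambda_*=\max_{i\ge2}|\lambda_i|$. The feature matrix $X\in\mathbb R^{n\times d_{\rm in}}$ has nonzero rows.

**Graph Attention Network.** We use linear attention and per-node normalisation, as in the experiments of [3]. The activation $\sigma$ is ReLU or the identity. Fix $\theta\in(0,1)$, a width $m$ and a number of heads $H$. Let $f^0$ be $X$ with its rows scaled to unit length.

In layer $\ell$, head $k$ computes
$$Y^k=f^{\ell-1}W^k\in\mathbb R^{n\times m},\qquad S^k_{ai}=P_{ai}\big(\langle\vec v^{\,k}_L,Y^k_a\rangle+\langle\vec v^{\,k}_R,Y^k_i\rangle\big).$$
The pre-activation is $g^\ell=(S^1Y^1\Vert\cdots\Vert S^HY^H)W^O\in\mathbb R^{n\times m}$. The output $f^\ell$ is $\sigma(g^\ell)$ with its rows scaled to unit length, and a zero row is replaced by a fixed unit vector.

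All weights are independent centred Gaussians, drawn afresh in each layer. The entries of $W^k,\vec v_L^{\,k},\vec v_R^{\,k},W^O$ have variances $1$, $\theta/m$, $(1-\theta)/m$ and $1/(Hm)$. The prior of [3] corresponds to $\theta=1/2$.

**The GAT-GP Kernel.** For a kernel $K$, put
$$U=PKP^\top,\qquad V=P(K\odot K)P^\top,\qquad T=\theta K\odot U+(1-\theta)V,$$
$$t_a=T_{aa},\qquad \hat T_{ab}=\frac{T_{ab}}{\sqrt{t_at_b}},\qquad \Phi_P(K)_{ab}=\kappa(\hat T_{ab}).\tag{1}$$
Here $\kappa(s)=s$ for the identity, and $\kappa(s)=\frac1\pi\big(\sqrt{1-s^2}+(\pi-\arccos s)s\big)$ for ReLU [4]. The definition makes sense for every stochastic matrix $P$, since $(1-\theta)/n\le t_a\le1$.

Set $K^{(0)}=f^0f^{0\top}$ and $K^{(\ell)}=\Phi_P(K^{(\ell-1)})$. Oversmoothing means $K^{(\ell)}\to J$. A fixed point is *stable* if the derivative of $\Phi_P$ there, acting on symmetric matrices with zero diagonal, has spectral radius below one.

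The features are *non-degenerate* if some $K^{(\ell)}$ is positive definite. This holds if the rows of $X$ are linearly independent. For ReLU it holds almost surely whenever $d_{\rm in}\ge2$ and $X$ has a density given the graph (Lemma 6). Gaussian mixture features qualify at every signal strength, including zero.

## 3 Gaussian Process Limit of Deep Graph Attention

Our first theorem connects the long-run behaviour of (1) to finite networks.

**Theorem 1 (Joint limit in width, heads and depth).** *Fix the graph and the features, and suppose that $K^{(\ell)}$ converges to a stable fixed point $K^\infty$. Let $m,H,L\to\infty$ with $\log L=o(\min(m,H)^{1/6})$. Then*
$$\max_{\ell\le L}\|f^\ell f^{\ell\top}-K^{(\ell)}\|_{\max}\to0\quad\text{in probability}.$$
*In particular, for an independent $\mathsf w\sim\mathcal N(0,I_m)$, the readout $f^L\mathsf w$ converges in distribution to $\mathcal{GP}(0,K^\infty)$.*

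The second theorem identifies when collapse is possible.

**Theorem 2 (Spectral threshold on every graph).** *Let $F_G=\theta+(2-\theta)\lambda_*^2$.*

*(I) If $F_G>1$, there is $\delta=\delta(P,\theta)>0$ such that all non-degenerate features satisfy $\limsup_\ell\|K^{(\ell)}-J\|_{\max}\ge\delta$.*

*(II) If $F_G<1$, then $J$ is stable and attracts all sufficiently close kernels, including positive definite ones.*

### 3.1 Remarks on the GP kernel

For $\theta=1/2$, the condition $F_G>1$ reads $\lambda_*>1/\sqrt3$. On the expected block model this is the threshold $2+\sqrt3$ of [3].

Part (I) is stronger than instability of $J$, because an unstable fixed point can still attract orbits along its stable manifold. We show that no positive definite kernel lies on such an orbit.

## 4 Analysis of GAT-GP under the Contextual Stochastic Block Model

Let $z\in\{\pm1\}^n$ define communities $\mathcal C_\pm$ of size $n/2$. Distinct nodes are joined independently, with probability $p>0$ within a community and $q>0$ across. The ratio $p/q$ is fixed as $n\to\infty$. Put
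$$d=\frac{n(p+q)}2,\qquad\lambda=\frac{p-q}{p+q},\qquad F=\theta+(2-\theta)\lambda^2,\qquad\Lambda=\frac n2(\sqrt p-\sqrt q)^2.$$

Let $K(y)$ be the kernel with entries $1$ within communities and $y$ across. On the expected graph, (1) maps $K(y)$ to $K(h(y))$, where $h=\kappa\circ h_0$ and
$$h_0(y)=1-\frac{F(1-y^2)}{2t(y)},\qquad t(y)=1-\tau+\tau\theta y+\tau(1-\theta)y^2,\qquad\tau=\frac{1-\lambda^2}2.\tag{2}$$
If $F>1$, then $h$ has a unique fixed point $\gamma\in(0,1)$ (Lemma 7). We write $K_*=K(\gamma)$.

For classification, fix nodes $b_\pm\in\mathcal C_\pm$ independently of the graph and reveal their labels. With kernel $K$ and any positive observation noise, the GP posterior mean at $a$ is a positive multiple of $K_{ab_+}-K_{ab_-}$. Its sign is the predicted label.

**Theorem 3 (Infinite-depth limit on sampled graphs).** *Fix $c>0$ and let $d\ge(1+c)\log n$. For the identity activation, consider only inputs for which $K^{(0)}$ has average at least $c$ over intra-community pairs. For ReLU there is no such restriction. With probability $1-o(1)$ over the graph, the following hold simultaneously for all inputs.*

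*(I) If $F<1$, then $K^{(\ell)}\to J$ exponentially fast.*

*(II) Let $F>1$. If the features are non-degenerate, or $K^{(0)}=K(y_0)$ with $0\le y_0<1$, then*
$$\limsup_{\ell\to\infty}\|K^{(\ell)}-K_*\|_{\rm rms}=o(1).$$

*(III) Let $F>1$, and suppose that $\sigma$ is ReLU or that $d/\sqrt n\to\infty$. Then all the orbits in (II) converge to the same stable fixed point $K^\infty$. The classifier built from $K^\infty$ and two labels errs on at most $ne^{-(1-o(1))\Lambda}$ nodes.*

**Corollary 4 (Exact recovery).** *Let $p=p_0\log n/n$ and $q=q_0\log n/n$ with $(\sqrt{p_0}-\sqrt{q_0})^2>2$. Use ReLU and any $\theta\in(0,1)$ with $\theta>(1-2\lambda^2)/(1-\lambda^2)$. Such a $\theta$ always exists. With probability $1-o(1)$, for all non-degenerate features, GAT-GP with two labels classifies every node correctly at every sufficiently large depth.*

The threshold in Corollary 4 cannot be lowered. The features may be independent noise, and exact recovery from the graph alone is impossible when $(\sqrt{p_0}-\sqrt{q_0})^2<2$ [1]. Two labels do not change this. Spectral clustering finds all but $o(n)$ labels up to a global flip [10], so a random node from each estimated class can stand in for them. For $p,q\to0$, the exponent $\Lambda$ is also the minimax exponent of community detection [18].

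| | Ayday et al. [3] | This work |
|---|---|---|
| Depth in the GP limit | fixed | growing |
| Graph in the depth analysis | expected block model | any connected graph; sampled block model |
| Input kernel | block-constant | any non-degenerate one (ReLU) |
| Activation in the depth analysis | identity | identity or ReLU |
| Separation | ratio at least $2+\sqrt3$ | any fixed ratio other than 1, by choice of $\theta$ |
| Conclusion | block structure persists | unique limit with optimal recovery |

*Table 1: Results for GAT-GP.*

**Remark 5 (The population limit).** For the identity activation and $\theta=1/2$, (2) is the two-variable recurrence of [3] written for the ratio of its variables. The closed form given there would send this ratio to $-1$ when $F>1$, and it does not solve the recurrence. By Lemma 7, the correct limit is the root $\gamma\in(0,1)$ of
$$(F-1)\gamma=\tau(1-\theta)(1-\gamma)^2,$$
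and the case $F=1$ collapses. The location of the threshold in [3] is correct.

> **Summary of behaviour at large depth.** For $F<1$, depth erases the communities. For $F>1$, depth erases the input features and replaces them by the communities.

## 5 Discussions

Our results concern GAT with linear attention. With softmax attention or GCN aggregation, the normalised ReLU kernel collapses on every connected non-bipartite graph (Appendix A). Theorem 3 thus separates these architectures on sampled graphs. We do not treat Graphormer or Specformer.

**Broader Perspective.** On a general graph, Theorem 2 excludes collapse but does not assert convergence, and its second part is local. The constants in Theorem 1 depend on the graph. The critical case $F=1$ on sampled graphs, bounded degrees, and more than two communities remain open.

## A Design Choices

**Normalisation.** Both activations are positively homogeneous and the rows are normalised. Using $A$ in place of $P$, as in [3], therefore gives the same network. On the expected graph with block-constant input, the per-node normalisation agrees with the trace normalisation in the analysis of [3].

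**Linear attention.** The following consensus argument, in the spirit of [17], explains why we omit the softmax. With softmax, the pre-activation kernel of [3] is proportional to $\sum_{i,j}C_{ai,bj}K_{ij}$. The weights sum to one over pairs of neighbours. On a fixed graph they are bounded below, since the logits have bounded variance. GCN has the same form after normalisation.

After one ReLU layer, $K$ is entrywise nonnegative. Normalising and applying $\kappa$ can then only increase the entries, so the next kernel satisfies
$$1-K'_{ab}\le\sum_{i,j}C_{ai,bj}(1-K_{ij}).$$
On a connected non-bipartite graph there is $\ell_0$ such that any two nodes have walks of length $\ell_0$ to a common node. Hence $\|K-J\|_{\max}$ shrinks by a fixed factor every $\ell_0$ layers.

## B Proofs of Theorems 1 and 2

We use these standard properties of $\kappa$ on $[-1,1]$:

- It is increasing and convex, with $\kappa(s)\ge s$ and $\kappa(1)=\kappa'(1)=1$.
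- Its Taylor coefficients are nonnegative and the linear one is positive. For ReLU, infinitely many are positive.
- For ReLU, $\kappa(0)=1/\pi$ and $\kappa'(s)=1-\arccos(s)/\pi$.

Consequently $\Phi=\Phi_P$ maps kernels to kernels, and its derivative $\Phi'$ is $\frac12$-Hölder on the convex set of kernels.

**Lemma 6.** *For ReLU, if $|K_{ab}|<1$ for all $a\ne b$ and $U_{aa}>0$ for all $a$, then $\Phi(K)$ is positive definite. Both conditions hold almost surely for $K^{(0)}$ if $d_{\rm in}\ge2$ and $X$ has a density.*

*Proof.* Write $K_{ab}=\langle u_a,u_b\rangle$. Then $K\odot U$ is the Gram matrix of the nonzero, pairwise non-parallel vectors $u_a\otimes(Pu)_a$. Since $T\succeq\theta K\odot U$, we get $|\hat T_{ab}|<1$ for $a\ne b$. So $\hat T^{\odot k}\to I$, and the series for $\kappa(\hat T)$ contains a positive definite term. For the last claim, note that given the other rows, the direction of each row of $X$ has no atoms. ∎

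### B.1 Proof of Theorem 1

Condition on $f^{\ell-1}$, with Gram matrix $K$. Given the heads, the columns of $g^\ell$ are i.i.d. $\mathcal N(0,\tilde T)$, where
$$\tilde T=\frac1H\sum_kS^kG^kS^{k\top},\qquad G^k=\frac1mY^kY^{k\top}.$$
The columns of $Y^k$ are i.i.d. $\mathcal N(0,K)$. Averaging first over the attention vectors gives
$$\mathbb E\tilde T_{ab}=\sum_{i,j}P_{ai}P_{bj}\,\mathbb E\big[(\theta G^1_{ab}+(1-\theta)G^1_{ij})G^1_{ij}\big]=T_{ab}+O(1/m).$$
The heads are independent with bounded second moments, so $\operatorname{Var}\tilde T_{ab}=O(1/H)$.

A polynomial $Z$ of degree $k$ in Gaussian variables satisfies $\Pr(|Z|>s\|Z\|_{L^2})\le e^{-c_ks^{2/k}}$ for $s\ge2$ [8, Theorem 6.7]. Apply this to $\tilde T_{ab}-\mathbb E\tilde T_{ab}$ with $k=6$. Then, given $\tilde T$, apply Bernstein's inequality to $\frac1m\sum_j\sigma(g^\ell_{aj})\sigma(g^\ell_{bj})$. Since $t_a\ge(1-\theta)/n$, for each $\eta>0$ we obtain
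$$\Pr\big(\|f^\ell f^{\ell\top}-\Phi(K)\|_{\max}>\eta\big)\le C\exp\big(-c'\min(m,H)^{1/6}\big),$$
with constants independent of $K$. By a union bound, all $L$ one-step errors are at most $\eta$ with probability $1-o(1)$.

By stability, $\Phi$ is a contraction in a suitable norm on a ball of kernels around $K^\infty$. From some layer $\ell_0$ on, $K^{(\ell)}$ lies in the ball of half the radius. Up to $\ell_0$, continuity makes the accumulated error tend to zero with $\eta$. After $\ell_0$, each layer multiplies the error by a fixed factor below one and adds $O(\eta)$. Letting $\eta\to0$ proves the first claim. The second follows because the readout is conditionally $\mathcal N(0,f^Lf^{L\top})$. ∎

### B.2 Proof of Theorem 2

**Linearisation.** As in [5], we first linearise at the collapsed kernel. For symmetric $E$ with zero diagonal, put $B=PEP^\top$. Differentiating (1) gives
$$(\Phi'(J)E)_{ab}=\theta E_{ab}+(2-\theta)\big(B_{ab}-\tfrac12B_{aa}-\tfrac12B_{bb}\big).$$
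Let $\pi$ be the stationary law, and let $\varphi_1=\mathbf 1,\dots,\varphi_n$ be an orthonormal eigenbasis of $P$ in $L^2(\pi)$. Define
$$\tilde E_{ij}=\sum_{a,b}\pi_a\pi_b\varphi_i(a)E_{ab}\varphi_j(b),\qquad i,j\ge2.$$
If $\tilde E=0$, then $E=f\mathbf 1^\top+\mathbf 1f^\top$ for some $f$, and the zero diagonal forces $E=0$. So the $\tilde E_{ij}$ are coordinates. The map $\Phi'(J)$ multiplies $\tilde E_{ij}$ by
$$\theta+(2-\theta)\lambda_i\lambda_j\in(-F_G,F_G],$$
and the value $F_G$ is attained. This proves (II).

Now let $F_G>1$. Split $\tilde E=\tilde E^{\rm top}+\tilde E^{\rm rest}$ according to whether the multiplier equals $F_G$. The remaining multipliers have modulus at most some $F_1<F_G$. Use the norm $|E|=\max(|\tilde E^{\rm top}|_F,|\tilde E^{\rm rest}|_F)$.

If $J+E_1$ and $J+E_2$ are kernels, then $\tilde E_1$ and $\tilde E_2$ are PSD. Therefore
$$|E_1|\le|\tilde E_1|_F\le|\tilde E_1+\tilde E_2|_F\le\sqrt2\,|E_1+E_2|.\tag{3}$$
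We show that two opposite perturbations of an orbit staying near $J$ would violate (3).

**Constants.** Choose $\omega>0$ with $F_G-\omega>\max(1,F_1+\omega)$ and $(F_G-\omega)^{3/2}>F_G+\omega$. By Hölder continuity,
$$|\Phi(K+E)-\Phi(K)-\Phi'(K)E|\le C|E|^{3/2}$$
whenever $K$ and $K+E$ are kernels. Put $C'=2C/\big((F_G-\omega)^{3/2}-F_G-\omega\big)$. Choose $\delta>0$ so that $4C'\sqrt{(F_G+\omega)\delta}\le1$, and so that $\Phi'(K)-\Phi'(J)$ has norm at most $\omega$ when $|K-J|\le2\delta$.

**Opposite perturbations.** Positive definiteness persists along an orbit. Indeed, $K\succ0$ gives $U_{aa}>0$ and $K\odot U\succeq\lambda_{\min}(K)\operatorname{diag}(U)\succ0$, and $\kappa$ has a positive linear coefficient.

Suppose that $K^{(\ell_0)}\succ0$ and $|K^{(\ell)}-J|<\delta/8$ for all $\ell\ge\ell_0$. Take $E\ne0$ with $\tilde E^{\rm rest}=0$ and $|E|<\delta$, small enough that $K^{(\ell_0)}\pm E$ are kernels. Write their orbits as $K^{(\ell)}+E^\pm_\ell$, and put
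$$M_\ell=\max_\pm|E_\ell^\pm|,\qquad S_\ell=|E^+_\ell+E^-_\ell|.$$

While $M_\ell\le\delta$, we have $|E^\pm_{\ell+1}-\Phi'(J)E^\pm_\ell|\le\omega|E^\pm_\ell|$. By induction, the norm of $E^\pm_\ell$ is attained by its top part, and
$$(F_G-\omega)M_\ell\le M_{\ell+1}\le(F_G+\omega)M_\ell,\qquad S_{\ell+1}\le(F_G+\omega)S_\ell+2CM_\ell^{3/2}.$$
Since $S_{\ell_0}=0$, these inequalities propagate the bound $S_\ell\le C'M_\ell^{3/2}$.

At the first $\ell$ with $M_\ell>\delta$ we thus have $S_\ell\le M_\ell/4$. Applying (3) to the two perturbed kernels gives
$$M_\ell\le(1+2\sqrt2)|K^{(\ell)}-J|+\sqrt2S_\ell<\frac\delta2+\frac{M_\ell}2,$$
a contradiction. Hence $\limsup_\ell|K^{(\ell)}-J|\ge\delta/8$, and (I) follows by equivalence of norms. ∎

## C Proof of Theorem 3

**Proof technique.** We first compare one layer with the population map. The errors are proportional to the distance from collapse, so together with Theorem 2 they force the orbit into a neighbourhood of $K_*$. We then prove a contraction on this neighbourhood. Finally, a leave-one-out argument in the style of [2] controls individual nodes.

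Constants may depend on $\theta$, $p/q$ and $c$, but not on $n$. All $o(1)$ bounds are deterministic and uniform over the matrices considered. Put
$$\bar P=(J+\lambda zz^\top)/n,\qquad\Pi=(J+zz^\top)/n.$$
Thus $\bar P$ is the population random walk and $\Pi$ averages over each community. A matrix is *block-constant* if it is constant on each of the four blocks.

### C.1 The population map and the sampled graph

For $P=\bar P$ and $K=K(y)$, the entries of $U$ are $1-\tau+\tau y$ within communities and $\tau+(1-\tau)y$ across. Those of $V$ are the same with $y^2$ in place of $y$. Since $F/2=1-\tau(2-\theta)$, this gives (2).

**Lemma 7.** *The function $\Gamma(y)=(1-h(y))/(1-y)$ extends continuously to $[-1,1]$, with $\Gamma(1)=F$. The map $h$ is increasing on $[0,1]$, and $h(0)>0$.*

*(a) If $F\le1$, then $\Gamma<1$ on $[-1,1)$.*

*(b) If $F>1$, then $\Gamma<1$ on $[-1,0]$ and $\Gamma'>0$ on $[0,1)$. Hence $h$ has a unique fixed point $\gamma\in(0,1)$, and $0\le h'(\gamma)<1$.*

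*Proof.* The claims about $h$ follow from (2), because $t$ increases on $[0,1]$ and $F/2<1-\tau$. Next,
$$\Gamma(y)=\frac{F(1+y)}{2t(y)}\cdot\frac{1-\kappa(h_0(y))}{1-h_0(y)}.$$
By convexity, the second factor lies in $(0,1]$, is nondecreasing in $h_0$, and tends to $1$ as $h_0\to1$. For the first factor, expansion gives
$$t(y)-\tfrac F2(1+y)=(1-F)y+\tau(1-\theta)(1-y)^2.$$
If $F\le1$, the right side is positive on $[-1,1)$, because $0\le1-F\le2\tau(1-\theta)$. If $F>1$, it is positive on $[-1,0]$.

The derivative of $(1+y)/t$ has numerator $t-(1+y)t'$. This decreases on $[0,1]$ and equals $F-1$ at $y=1$. So $\Gamma'>0$ on $[0,1)$ when $F>1$, and $h'(\gamma)=1-(1-\gamma)\Gamma'(\gamma)<1$. ∎

For a large constant $C_0$, put $\epsilon=C_0/\sqrt d$. Let $\mathcal P$ be the convex set of stochastic matrices with
$$\|P-\bar P\|_{\rm op}\le\epsilon,\qquad\|P\|_{\max}\le C_0/d.$$
Define $P^{(a)}$ as follows. Its row $a$ is that of $\bar P$. Its other rows are those of the random walk after the edges at $a$ are deleted. It is independent of these edges.

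**Lemma 8.** *With probability $1-o(1)$, all degrees are $\Theta(d)$, the graph is connected, $\lambda_*=|\lambda|+o(1)$, and $P$ and all $P^{(a)}$ belong to $\mathcal P$.*

*Proof.* The degree bounds follow from Chernoff's inequality and $d\ge(1+c)\log n$. For independent edges with probabilities at most $2d/n$ and $d\ge\log n$, [10, Theorem 5.2] gives $\|A-\mathbb EA\|_{\rm op}=O(\sqrt d)$ with probability $1-o(1)$. Here $\mathbb EA=d\bar P-pI$. Write
$$P-\bar P=D^{-1}(A-d\bar P)+D^{-1}(dI-D)\bar P.$$
Since $\|\bar Pf\|_\infty\le\sqrt2\|f\|$ and $\|(D-dI)\mathbf 1\|=\|(A-d\bar P)\mathbf 1\|=O(\sqrt d)$, both terms have operator norm $O(d^{-1/2})$.

The matrices $P$ and $P^{(a)}$ differ by $O(d^{-1/2})$ in Euclidean norm in row $a$. They differ by $O(1/d)$ in $\ell^1$ norm in the $O(d)$ rows of its neighbours, and nowhere else. So $|P-P^{(a)}|_F=O(d^{-1/2})$.

Finally, $\bar P$ is symmetric. The eigenvalues of $\bar P+s(P-\bar P)$ therefore stay within $\epsilon$ of $\{1,\lambda,0\}$ for $s\in[0,1]$, and they move continuously. This gives connectivity and the value of $\lambda_*$. ∎

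We work on this event from now on.

### C.2 Global behaviour: parts (I) and (II)

Let $K_{ab}=\langle u_a,u_b\rangle$ with unit vectors $u_a$, and let $\mu_\pm$ be their community means. The averages of $K$ within communities (diagonal included) and across communities are
$$x=\tfrac12(|\mu_+|^2+|\mu_-|^2),\qquad y=\langle\mu_+,\mu_-\rangle\le x.$$
Define
$$w=\sqrt{1-x}=\|u-\Pi u\|,\qquad r=\sqrt{1-y},\qquad R(r)=\sqrt{\Gamma(1-r^2)}.$$
In this subsection, $w',r',y'$ denote the values for $\Phi_P(K)$. Let $c_0=\min(c,1/\pi)$.

**Lemma 9.** *There are $\beta<1$ and $C$ with the following property. If $P\in\mathcal P$ and $x\ge c_0$, then for some $r^\circ\in[0,\sqrt2]$ with $|r^\circ-r|\le3w$,*
$$w'\le\beta w+C\epsilon r,\qquad|r'-r^\circ R(r^\circ)|\le C(w+\epsilon r).\tag{4}$$

*Proof.* We realise (1) on vectors. The map $\psi(\xi)=\sqrt\theta\,\xi\oplus\sqrt{1-\theta}\,\xi\otimes\xi$ is 2-Lipschitz on the unit ball.

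For the identity activation, let $\iota$ be the identity. For ReLU, let $\iota(\xi)=\sqrt2\,\mathrm{ReLU}(\langle G,\xi\rangle)\in L^2$, with $G$ standard Gaussian. In both cases $\langle\iota\xi,\iota\zeta\rangle=|\xi||\zeta|\kappa(\cos\angle(\xi,\zeta))$. Since $\kappa(s)\ge s$ and $\kappa(1)=1$, the map $\iota$ is 1-Lipschitz.

For $v=v^1\oplus v^2\ne0$, set $\Psi(\xi,v)=\iota\big((\xi\otimes v^1\oplus v^2)/|v|\big)$. Then $\Phi_P(K)$ is the Gram matrix of $u'_a=\Psi(u_a,v_a)$, where $v=P\psi(u)$. For $\xi,\zeta$ in the unit ball,
$$|\Psi(\xi,v)-\Psi(\xi,\bar v)|\le\frac{2|v-\bar v|}{|\bar v|},\qquad|\Psi(\xi,v)-\Psi(\zeta,v)|\le\frac{|v^1|}{|v|}|\xi-\zeta|.\tag{5}$$

Take the block-constant family $\bar v=\bar P\psi(u)$. One community mean $\mu$ satisfies $|\mu|^2\ge c_0$. Pairing the second component of $\bar v_a$ with $\mu\otimes\mu/|\mu|^2$ and using Jensen's inequality shows that this component has norm at least
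$$c_1:=\sqrt{1-\theta}\,(1-|\lambda|)c_0/2.$$
Since $|\bar v_a|\le1$, it follows that $|\bar v^1_a|/|\bar v_a|\le\beta:=\sqrt{1-c_1^2}$.

The distance of $u$ from its overall mean is $\sqrt{1-(x+y)/2}\le r$, and $P-\bar P$ annihilates constants. Hence $\|v-\bar v\|\le2\epsilon r$. By (5),
$$\|u'-\Psi(\Pi u,\bar v)\|\le4\epsilon r/c_1+\beta w.$$
The family $\Psi(\Pi u,\bar v)$ is block-constant, so the first bound follows.

Next let $u^\circ_a$ be a unit vector closest to $\mu_{z_a}$, chosen once per community, and let $v^\circ=\bar P\psi(u^\circ)$. Then $\|u-u^\circ\|\le2w$ and $\|\bar v-v^\circ\|\le4w$. Passing through $\bar v$ in (5) gives $\|u'-\Psi(u^\circ,v^\circ)\|\le C(w+\epsilon r)$.

The quantity $r^2$ is half the mean of $|u_a-u_b|^2$ over inter-community pairs. So $r$ is a seminorm of $u$, bounded by $\sqrt2\|u\|$. Let $r^\circ$ be its value at $u^\circ$. By (2), its value at $\Psi(u^\circ,v^\circ)$ is $r^\circ R(r^\circ)$. The remaining claims follow from the triangle inequality. ∎

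For ReLU, $K^{(1)}$ is entrywise nonnegative, so all entries of $K^{(\ell)}$ are at least $1/\pi$ for $\ell\ge2$. For the identity, $x\ge c_0$ holds initially, and (4) preserves it for large $n$. Thus Lemma 9 applies at every layer from the second on.

**Proof of (I).** If $F<1$, then $R_1=\max R<1$ by Lemma 7. By (4), with a larger $C$,
$$\begin{pmatrix}w'\\r'\end{pmatrix}\le\begin{pmatrix}\beta&C\epsilon\\C&R_1+C\epsilon\end{pmatrix}\begin{pmatrix}w\\r\end{pmatrix}.$$
For large $n$ this matrix has spectral radius below one. So $w,r\to0$ exponentially, and hence $K^{(\ell)}\to J$. ∎

**Proof of (II).** Put $C_1=2C/(1-\beta)$. By (4), every orbit enters the set $\{w\le C_1\epsilon\}$ and stays there. On this set $y'=h(y)+o(1)$. By Lemma 7, the orbit therefore also enters $\{y\ge0\}=\{r\le1\}$ and stays there. Consider it from that time on.

Let $r_*=\sqrt{1-\gamma}$ and $r_\pm=r_*\pm\delta\in(0,1)$, for a small fixed $\delta$. There is $\omega>0$ with $R\ge1+2\omega$ on $[0,r_-]$ and $R\le1-2\omega$ on $[r_+,1]$. By (4) and uniform continuity of $R$, there is $\eta>0$ such that for large $n$,
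$$|r'-rR(r)|\le\omega r_-r\quad\text{on the cone }\{r>0,\ w\le\eta r\}.$$
Since $rR(r)$ increases on $[0,1]$, the following hold in the cone:

- If $r\le r_-$, then $r'\ge(1+\omega)r$. If $r\ge r_-$, then $r'\ge r_-$.
- If $r\ge r_+$, then $r'\le(1-\omega)r$. If $r\le r_+$, then $r'\le r_+$.

The cone is invariant for large $n$. For $r\le r_-$, we have $w'\le(\beta\eta+C\epsilon)r\le\eta r'$. For $r\ge r_-$, we have $w'\le C_1\epsilon\le\eta r_-\le\eta r'$. So an orbit that enters the cone eventually stays in $\{r_-\le r\le r_+\}$.

The kernels $K(y_0)$ with $0\le y_0<1$ start in the cone. An orbit that never enters it satisfies $r\le w/\eta$ at all times. Then $w'\le(\beta+C\epsilon/\eta)w$, so the orbit converges to $J$. But $F_G>1$ by Lemma 8, and Theorem 2 excludes this for non-degenerate features.

Now let $\delta=\delta_n\to0$ sufficiently slowly, and define
$$\mathcal D=\{K:\ w\le C_1\epsilon,\ |r-r_*|\le\delta_n\}.$$
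For ReLU, we also require all entries to be at least $1/\pi$. We have shown that $\mathcal D$ is invariant under every $\Phi_P$ with $P\in\mathcal P$, and that the orbits in (II) enter it. On $\mathcal D$ we have $\|u-u^\circ\|=o(1)$ and $r^\circ=r_*+o(1)$. Hence $\|K-K_*\|_{\rm rms}=o(1)$. ∎

### C.3 Contraction near the community kernel

Assume the hypotheses of (III). The set $\mathcal D$ is compact and contains $K_*$. It is convex because $w^2$ and $r^2$ are affine in $K$.

For $K\in\mathcal D$ and $P\in\mathcal P$, every $V_{aa}$ is at least a constant $c_2>0$. For ReLU this is immediate. For the identity,
$$\sum_iP_{ai}|u_i-u_i^\circ|^2\le4C_0nw^2/d=O(n/d^2)=o(1),$$
so $V_{aa}\ge\gamma^2-o(1)$. Consequently
$$t_a\ge(1-\theta)c_2,\qquad\theta U_{aa}/t_a\le\alpha:=1-(1-\theta)c_2<1.\tag{6}$$

We need a norm that controls both entrywise products and the spectral gap, and use a variant of the Hilbert space factorisation norms in [13]. An *atom* is a matrix $(\langle f_a,g_b\rangle)_{a,b}$ with $\|f\|\le1$ and $\|g\|_\infty\le1$, or its transpose. Let $N(E)$ be the infimum of $\sum_k|s_k|$ over representations $E=\sum_ks_kB_k$ with atoms $B_k$. Write $\bar E=\Pi E\Pi$.

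**Lemma 10.** *$N$ is a norm with the following properties.*

*(a) $\|E\|_{\rm rms}\le N(E)$, $\|\operatorname{diag}E\|\le N(E)$, $\|\bar E\|_{\max}\le2\|E\|_{\rm rms}$, and $N(f\mathbf 1^\top)\le\|f\|$.*

*(b) $N(Z\odot E)\le\max_aZ_{aa}\,N(E)$ for PSD $Z$, and $N(B\odot E)\le4\|B\|_{\max}N(E)$ for block-constant $B$.*

*(c) $N(PEP^\top-\bar PE\bar P)\le3\epsilon N(E)$ for $P\in\mathcal P$.*

*(d) Let $Z$ be PSD with bounded diagonal and let $Z_*$ be block-constant. If $\|Z-Z_*\|_{\rm rms}+\|\operatorname{diag}(Z-Z_*)\|=o(1)$, then $N(Z-Z_*)=o(1)$.*

*Proof.* Part (a) follows from Cauchy–Schwarz and the definition, and it shows that $N$ is a norm. For (b), tensor the factors of an atom with Gram vectors of $Z$, and note that an atom restricted to one block is an atom.

For (c), the difference applied to an atom has entries
$$\langle((P-\bar P)f)_a,(Pg)_b\rangle+\langle(\bar Pf)_a,((P-\bar P)g)_b\rangle.$$
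The first term has norm at most $\epsilon$. Since $\|\bar Pf\|_\infty\le\sqrt2$, the second is $\sqrt2\epsilon$ times a transposed atom.

For (d), let $f$ be Gram vectors of $Z$. Then $\|f-\Pi f\|^2$ is the mean diagonal entry of $Z$ minus its mean intra-community entry, which is $o(1)$. Hence $N(Z-\bar Z)\le2\|f\|_\infty\|f-\Pi f\|=o(1)$. Also $N(\bar Z-Z_*)=o(1)$ by (a) and (b). ∎

**Lemma 11.** *For large $n$, each $\Phi_P$ with $P\in\mathcal P$ has a unique fixed point $K^\infty(P)$ in $\mathcal D$. It is stable and attracts $\mathcal D$. For $P,\tilde P\in\mathcal P$ and $\Delta_a=\sum_i|P_{ai}-\tilde P_{ai}|$,*
$$N\big(K^\infty(P)-K^\infty(\tilde P)\big)\le C\|\Delta\|.\tag{7}$$

*Proof.* **The derivative.** Let $K\in\mathcal D$, and let $E$ be symmetric with zero diagonal. Put
$$\dot U=PEP^\top,\qquad\dot V=2P(K\odot E)P^\top,\qquad\rho_a=\frac{\theta\dot U_{aa}+(1-\theta)\dot V_{aa}}{t_a},\qquad Z_{ab}=\frac{\kappa'(\hat T_{ab})}{\sqrt{t_at_b}}.$$
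Then $\Phi'_P(K)E=Q\odot E+\mathcal RE$, where $Q=\theta Z\odot U$ and
$$\mathcal RE=(\theta Z\odot K)\odot\dot U+(1-\theta)Z\odot\dot V-\tfrac12\big(\kappa'(\hat T)\odot\hat T\big)\odot(\rho\mathbf 1^\top+\mathbf 1\rho^\top).\tag{8}$$
The four multipliers $Q$, $Z\odot K$, $Z$ and $\kappa'(\hat T)\odot\hat T$ are PSD with bounded diagonal. By (6), $Q_{aa}\le\alpha$.

A star denotes the same object at $(\bar P,K_*)$. We use (8) to define $\mathcal R_*$ on all symmetric matrices. The matrix $\mathcal R_*E$ is block-constant and depends only on $\bar E$.

**Comparison with the population.** In the proof of Lemma 9, $\|u-u^\circ\|$ and $\|v-v^\circ\|$ are $o(1)$ on $\mathcal D$. So $K,U,V$ are within $o(1)$ of their starred values in mean square, both over all entries and over the diagonal. By (6), the multipliers are bounded, uniformly continuous functions of $K_{ab},U_{ab},V_{ab},t_a,t_b$, so they have the same property. By Lemma 10(d), each is within $o(1)$ of its starred value in $N$.

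Lemma 10(c) gives $N(\dot U-\dot U_*)=o(1)N(E)$. The same holds for $\dot V$, by (b) and (c). Indeed, the additional term $2\bar P((K-K_*)\odot E)\bar P$ is block-constant, with entries $O(\|K-K_*\|_{\rm rms}\|E\|_{\rm rms})$.

The starred $\dot U,\dot V,\rho$ are block-constant with entries $O(N(E))$. Together with (a) and $\|t-t_*\|=o(1)$, this gives $\|\rho-\rho_*\|=o(1)N(E)$. Now apply
$$W\odot Y-W_*\odot Y_*=W\odot(Y-Y_*)+(W-W_*)\odot Y_*$$
and Lemma 10(b) to each term of (8). We obtain
$$N(\mathcal RE-\mathcal R_*E)=o(1)N(E).\tag{9}$$

**Fluctuations within blocks.** Let $N_0(E)$ be the $N$-distance from $E$ to the symmetric block-constant matrices, attained at $B$. Then $\|B\|_{\max}=O(N(E))$, and
$$Q\odot E=Q\odot(E-B)+Q_*\odot B+(Q-Q_*)\odot B.$$
By (9) and Lemma 10(b),
$$N_0(\Phi'_P(K)E)\le\alpha N_0(E)+o(1)N(E).\tag{10}$$

**Block averages.** Define $\mathcal LB=Q_*\odot B+\mathcal R_*B$ on the three-dimensional space of symmetric block-constant matrices. This map does not depend on $n$. By (9) and Cauchy–Schwarz,
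$$\big\|\overline{\Phi'_P(K)E}-\mathcal L\bar E\big\|_{\max}=o(1)N(E).\tag{11}$$

On a diagonal block we have $K_*=\hat T_*=1$, and the terms of $\mathcal R_*B$ cancel. So $\mathcal L$ multiplies each diagonal block by a number in $[0,\alpha]$. If both diagonal blocks vanish, $\mathcal L$ multiplies the remaining entry by $h'(\gamma)\in[0,1)$. Thus $\mathcal L$ is triangular with spectral radius below one, and it contracts some fixed norm $|\cdot|_*$ on $\mathbb R^3$.

**Conclusion.** By Lemma 10(a) and (b), the norm $N_0(E)+|\bar E|_*$ is equivalent to $N$, with constants independent of $n$. By (10) and (11), $\Phi'_P(K)$ contracts it by a fixed factor below one. Since $\mathcal D$ is convex and invariant, Banach's fixed point theorem gives the first claims.

For (7), fix $K\in\mathcal D$ and differentiate along the segment from $P$ to $\tilde P$. The derivative is (8) with $\dot U=\dot PKP^\top+PK\dot P^\top$, and with $K\odot K$ in place of $K$ for $\dot V$. Both matrices have $N$-norm at most $2\|\Delta\|$. So $N(\Phi_P(K)-\Phi_{\tilde P}(K))\le C\|\Delta\|$, and the uniform contraction gives (7). ∎

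This proves the convergence statement in (III), with $K^\infty=K^\infty(P)$.

### C.4 Classification

Let $u$ be Gram vectors of $K^\infty$. We know that most nodes are close to their community mean. The next lemma shows that this holds within every neighbourhood.

**Lemma 12.** *With probability $1-o(1)$, $\max_a\sum_iP_{ai}|u_i-\mu_{z_i}|^2=o(1)$.*

*Proof.* For a kernel $K$, put
$$e_i(K)=1-\frac2n\sum_{j:z_j=z_i}K_{ij}\in[0,2].$$
The mean of $e(K)$ is $w^2$. For $e=e(K^\infty)$ we have $|u_i-\mu_{z_i}|^2\le2e_i$.

Let $e^{(a)}=e(K^\infty(P^{(a)}))$ if $P^{(a)}$ is defined and lies in $\mathcal P$, and let $e^{(a)}=0$ otherwise. For $\tilde P=P^{(a)}$, the proof of Lemma 8 gives $\sum_i\Delta_i^2=O(1)$. Since $\|e(K)-e(\tilde K)\|\le\sqrt2\|K-\tilde K\|_{\rm rms}$, (7) yields $\sum_i(e_i-e_i^{(a)})^2=O(1)$. By Cauchy–Schwarz,
$$\sum_iP_{ai}|e_i-e^{(a)}_i|=O(d^{-1/2}).$$

Under the unconditioned law of the graph, $e^{(a)}$ is independent of the edges at $a$. Given $e^{(a)}$, the sum $\sum_iA_{ai}e_i^{(a)}$ has independent terms in $[0,2]$. Its mean is at most $M:=2d(C_1\epsilon)^2=O(1)$. By Chernoff's inequality, it exceeds $s=d/\sqrt{\log d}$ with probability at most $(\mathrm eM/s)^{s/2}=o(1/n)$. A union bound over $a$ and the degree bounds finish the proof. ∎

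Put $\xi=Pz$. We have $|\mu_\pm|=1-o(1)$ and $\langle\mu_+,\mu_-\rangle=\gamma+o(1)$. Lemma 12 therefore gives, uniformly in $a$ and $b$,
$$U_{ab}=\frac{1+\gamma}2+\frac{1-\gamma}2\xi_a\xi_b+o(1),\qquad V_{ab}=\frac{1+\gamma^2}2+\frac{1-\gamma^2}2\xi_a\xi_b+o(1).$$
With probability $1-o(1)$, the two fixed nodes satisfy $\xi_{b_\pm}=\pm\lambda+o(1)$. In particular $t_{b_+}-t_{b_-}=o(1)$.

The kernel $K^\infty$ is entrywise nonnegative. For ReLU this is clear. For the identity, the fixed point equation reads
$$K^\infty_{ab}\big(\sqrt{t_at_b}-\theta U_{ab}\big)=(1-\theta)V_{ab}\ge0,$$
and the bracket is positive by (6). Hence $\hat T\ge0$ entrywise, and on this range $\kappa'\in[\frac12,1]$.

Let $s_a=K^\infty_{ab_+}-K^\infty_{ab_-}$. Subtracting the two fixed point equations and applying the mean value theorem gives, for some $k_a\in[\frac12,1]$,
$$s_a=\frac{k_a}{\sqrt{t_at_{b_+}}}\Big(\theta U_{ab_+}s_a+\big[\theta(1-\gamma)K^\infty_{ab_-}+(1-\theta)(1-\gamma^2)\big]\lambda\xi_a\Big)+o(1).$$
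By (6), the coefficient of $s_a$ on the right lies in $[0,\alpha]$. Therefore, uniformly in $a$,
$$s_a=c_a\lambda\xi_a+o(1),\qquad c_a\ge\tfrac12(1-\theta)(1-\gamma^2).$$
So there is a deterministic $\eta_n\to0$ such that $z_as_a>0$ unless
$$\operatorname{sgn}(\lambda)\,z_a(Az)_a\le\eta_nd.\tag{12}$$

Take $\nu=\frac12\log(p/q)$, which has the sign of $\lambda$. Then
$$\mathbb E\,e^{-\nu z_a(Az)_a}\le\exp\Big(\big(\tfrac n2-1\big)p(e^{-\nu}-1)+\tfrac n2q(e^\nu-1)\Big)\le e^{1-\Lambda}.$$
Since $\Lambda=d(1-\sqrt{1-\lambda^2})$ is a fixed positive multiple of $d$, the event (12) has probability at most $e^{-(1-o(1))\Lambda}$. By Markov's inequality, with probability $1-o(1)$ it holds for at most $ne^{-(1-o(1))\Lambda}$ nodes. This completes the proof of Theorem 3. ∎

**Proof of Corollary 4.** The condition on $\theta$ is equivalent to $F>1$, and its right side is below one because $\lambda\ne0$. The condition on $p_0,q_0$ gives $d\ge\Lambda\ge(1+c)\log n$ for some $c>0$. So with probability $1-o(1)$, no node satisfies (12), and $z_as_a>0$ for every $a$. Since $K^{(\ell)}\to K^\infty$, these finitely many strict inequalities also hold for $K^{(\ell)}$ at all large $\ell$. ∎
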